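\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}

\renewcommand{\d}{{\rm d}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ecc}{\mathrm{ecc}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\cost}{\mathrm{cost}}

\title{The optimal cost of adaptive increasingly rare MCMC
for doubly intractable distributions}
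\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive increasingly rare MCMC handles an intractable partition function by
replacing it with a finite sum that is changed from time to time. For
Wasserstein contractive kernels, Hofstadler and Rudolf showed that the time
average reaches mean squared error $\eps$ at cost $\eps^{-2}\log^2(1/\eps)$. We
determine the smallest cost that any adaptation rule can achieve. Under their
assumptions the order $\eps^{-3/2}$ is attainable and cannot be improved. For
energies with smoothness $s$ in a $d$-dimensional parameter, bounded integrands
and at most $m$ adaptations, the optimal order is
$\eps^{-(3d+4s)/(2d+4s)}+m^{-1}\eps^{-(3d+2s)/(2d+2s)}$.
Thus, for $s>0$, repeated adaptation beats every fixed proxy by a power of
$\eps$. The lower bounds hold for every simultaneously contractive family of
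kernels, even if the adaptation rule knows the model. We also treat exponential
families.
\end{abstract}

\section{Introduction}
Many Bayesian computations ask for a posterior expectation
\[
\pi(h):=\int_\cX h(x)\,\pi(\d x)
\]
in a model whose likelihood cannot be normalized. Let $\nu$ be a prior
distribution on $\cX$, let $\mu$ be a probability measure on a data space $\cD$,
and let $E\colon\cD\times\cX\to\R$ be an energy function. Put
$f_y(x):=\exp(-E(y,x))$. For an observation $\bar y\in\cD$, a probability
measure $\gamma$ on $\cD$ and a positive function $z$ define
\begin{equation}\label{eq:model}
z_\gamma(x):=\int_\cD f_y(x)\,\gamma(\d y),\qquad
\pi_z(\d x):=\frac{f_{\bar y}(x)}{C_z\,z(x)}\,\nu(\d x),
\end{equation}
where $C_z$ is the normalizing constant. The posterior is $\pi=\pi_{z^*}$ with
partition function $z^*:=z_\mu$. It is called doubly intractable if $z^*$ cannot
be evaluated.

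Hofstadler and Rudolf \cite{HR26} approach this problem by adaptive increasingly
rare (AIR) Markov chain Monte Carlo (MCMC). One replaces $z^*$ by a proxy
$z=z_\gamma$, where $\gamma$ has finitely many atoms, and runs a Markov kernel
$K_z$ with invariant distribution $\pi_z$. The proxy is changed at a sparse
sequence of times, and the output is the time average
$\widehat\pi_n(h):=\frac1n\sum_{j=1}^nh(X_j)$. A transition with $N$ atoms costs
$N$ evaluations of $E$. Two examples show that it is not obvious how large $N$
has to be.

\begin{example}[Accumulated samples]\label{ex:acc}
In \cite[Algorithm~3]{HR26}, $\gamma$ is the empirical measure of a growing iid
sample from $\mu$. With the best growth rate considered there, $N$ is of order
$n$ after $n$ transitions. The cost of mean squared error $\eps$ is then at most
of order $\eps^{-2}\log^2(1/\eps)$, see \cite[Corollary~4.5]{HR26}.
\end{example}

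\begin{example}[Crude proxies that average out]\label{ex:logmean}
Let $\cX=\cD=[-1,1]$, let $\mu$ be uniform and $f_y(x)=e^{xy}$. Then
\[
\frac1{z^*(x)}=\frac{x}{\sinh x}=\int_0^1\frac{\d p}{pe^x+(1-p)e^{-x}} .
\]
Hence $\pi$ is exactly a mixture of distributions $\pi_{z_\gamma}$ with $N=2$,
although none of these proxies equals $z^*$.
\end{example}

A time average only sees a mixture of the distributions $\pi_z$, and this
mixture can be far more accurate than its components. This leads to our
question: \emph{what is the least cost of mean squared error $\eps$ over all
adaptation rules, and how many adaptations does it take to attain it?}

Our main result, Corollary~\ref{cor:main}, gives the answer for functions $f_y$
of H\"older smoothness $s\ge0$ on $[0,1]^d$ and bounded integrands. With at most
$m$ adaptations the least worst-case cost is
\begin{equation}\label{eq:main}
\cost_\eps(m)\;\asymp\;
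\eps^{-\frac{3d+4s}{2d+4s}}+\frac1m\,\eps^{-\frac{3d+2s}{2d+2s}},
\end{equation}
uniformly in $\eps$ and $m$. For instance, if $s=d=1$, then the best fixed proxy
costs $\eps^{-5/4}$ and the best adaptive scheme costs $\eps^{-7/6}$. We also
prove that
\begin{itemize}
\item[1)] in the general setting of \cite{HR26} the cost $\eps^{-3/2}$ is
attained by \emph{discarding} all old samples at each adaptation, see
Theorem~\ref{thm:fresh};
\item[2)] the adaptation times $k(k+1)/2$ used in \cite{HR26} are optimal for
all $s$ and $d$, see Theorem~\ref{thm:upper}; and
\item[3)] for exponential families with bounded statistic the cost is
$\eps^{-1}$ up to a logarithmic factor, whose exact order we find for the von
Mises model, see Section~\ref{sec:exp}.
\end{itemize}

We now relate these results to earlier work. AIR algorithms go back to
\cite{CLR18}, and Wasserstein contraction was brought into their analysis in
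\cite{HLRR24}. The bound in Example~\ref{ex:acc} is the best we know for the
present class of algorithms, and we know of no earlier lower bound for it. The
stability estimates in \cite{AFEB16,HRS20} give an error $N^{-1/2}$ for iid
proxies. That a smooth function of a sample mean has bias only $N^{-1}$ is
classical. It is behind the exponent $3/2$ in nested simulation \cite{GJ10}, and
it was used for noisy acceptance probabilities in \cite{NFW12}.
Theorem~\ref{thm:fresh} rests on the same observation.

For smooth models we compress samples by repeated halving. This idea comes from
discrepancy theory, and related compression methods are kernel thinning
\cite{DM24} and recombination \cite{HOL22}. Our random walk is a variant of
those in \cite{DT04,LM15,Ban19}. The combination of interpolation with random
nodes, and the use of bump functions for lower bounds, are due to Bakhvalov, see
\cite{Nov88}. Evaluating many samples at few nodes and few samples at many nodes
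is the multilevel idea of \cite{HS99}. Two further ingredients are specific to
our problem. We split one accurate proxy into many small ones whose linear
errors cancel in the time average. For the lower bound, where
Example~\ref{ex:logmean} shows that quadrature estimates are not enough, we
construct an integrand whose bias has the same sign for \emph{all} proxies.

The lower bounds concern time averages in the framework of \cite{HR26}, in which
any contractive sampler for $\pi_z$ can be used unchanged. They do not apply to
auxiliary variable methods \cite{MPRB06,MGM06}, reweighted estimators
\cite{LGA15} or emulators \cite{PH20}. Indeed, for energies with a known bound
the exchange algorithm \cite{MGM06} can be run with rejection sampling at cost
$\eps^{-1}$. So \eqref{eq:main} also gives the exact price of using the sampler
as a black box on proxies of the form \eqref{eq:model}.

Section~\ref{sec:prelim} describes the algorithms, the cost model and two
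auxiliary estimates. Section~\ref{sec:main} contains the upper and lower bounds,
and Section~\ref{sec:exp} treats exponential families. The longer proofs are in
the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\cX$ be a Polish space and $\rho$ a lower semi-continuous metric on $\cX$,
with Lipschitz semi-norm $\norm{\cdot}_\rho$ and Wasserstein distance $W$. All
functions, kernels and adaptation rules are assumed to be jointly measurable. A
\emph{model} is a tuple $(\cD,\mu,E,\bar y)$ for which $\pi$ is well defined.
For a probability measure $\gamma=\sum_{i=1}^Nw_i\delta_{y_i}$ with $w_i>0$ we
write $|\gamma|:=N$. Repeated points may be kept as separate terms. The set of
the corresponding proxies $z_\gamma$ is denoted by $\cZ$.

The norms $\norm{\cdot}_2$ and $\norm{\cdot}_4$ are those of $L^2(\mathbb P)$
and $L^4(\mathbb P)$, and $\norm{\cdot}_\infty$ is the supremum norm on $\cX$.
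We write $a\preceq a'$ if $a\le Ca'$ for a constant $C$, and $a\asymp a'$ if in
addition $a'\preceq a$.

\subsection{AIR schemes and their cost}

\begin{alg}\label{alg:generic}
Fix $X_0\in\cX$ and integers $0=t_0<t_1<\dots<t_m=n$. For $k=1,\dots,m$ perform
the $k$-th \emph{epoch}:
\begin{enumerate}
\item Choose a finitely supported probability measure $\gamma_k$ on $\cD$ and
set $Z_k:=z_{\gamma_k}$. The choice may use the whole past, samples from $\mu$,
evaluations of $E$ and further random numbers.
\item For $j=t_{k-1}+1,\dots,t_k$ sample $X_j\sim K_{Z_k}(X_{j-1},\cdot)$.
\end{enumerate}
\end{alg}

We call Algorithm~\ref{alg:generic} an \emph{AIR scheme} if $m\le2\sqrt n$. This
covers the times $t_k=k(k+1)/2$ of \cite{HR26}, stopped at any $n$, as well as a
fixed proxy, which is the case $m=1$. With $L_k:=t_k-t_{k-1}$ put
\begin{align*}
\mse&:=\sup_{\norm h_\rho\le1}\E|\widehat\pi_n(h)-\pi(h)|^2,\\
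\cost&:=\E\Big[\sum_{k=1}^mL_k|\gamma_k|
+\#\{\text{samples from $\mu$ and evaluations of $E$ in Step 1}\}\Big].
\end{align*}
Up to constant factors these are the error criterion and the cost model of
\cite[Section~4]{HR26}, where we also charge the evaluations spent on
constructing the proxies. As in that model, arithmetic operations are not
counted.

\subsection{Wasserstein contraction and Poisson's equation}

For a Markov kernel $K$ let
$\tau(K):=\sup_{x\ne x'}W(K(x,\cdot),K(x',\cdot))/\rho(x,x')$. Throughout we
assume that $\pi_zK_z=\pi_z$ for all $z\in\cZ$ and that
\[
\Gamma:=\sup_{z\in\cZ}\sum_{i=0}^\infty\tau(K_z^i)<\infty .
\]
Since $\tau$ is submultiplicative, this follows from simultaneous Wasserstein
contractivity \cite[Definition~2.5]{HR26}, which requires
$\sup_z\tau(K_z)<\infty$ and $\sup_z\tau(K_z^\ell)<1$ for some $\ell$. As in
\cite[Theorem~3.1]{HR26} we also assume
\[
\kappa:=\sup_{j,k}\E[\ecc_{Z_k}(X_j)^2]<\infty,\qquad\text{where}\quad
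\ecc_z(x):=\int_\cX\rho(x,x')\,\pi_z(\d x').
\]
This holds for every adaptation rule if $\rho$ is bounded, or under the Lyapunov
condition of \cite[Proposition~2.10]{HR26}.

The standard martingale decomposition \cite{AM06,HR26} compares $\widehat\pi_n$
with the random mixture
\[
\bar\pi_n:=\sum_{k=1}^mp_k\,\pi_{Z_k},\qquad p_k:=L_k/n .
\]

\begin{lem}\label{lem:poisson}
For every AIR scheme,
$\norm{\widehat\pi_n(h)-\bar\pi_n(h)}_2\le5\Gamma\sqrt{\kappa/n}\,\norm h_\rho$.
\end{lem}
\begin{proof}
Let $\norm h_\rho\le1$. We have
$|K_z^ih-\pi_z(h)|\le\tau(K_z^i)\,\ecc_z$. So, whenever $\ecc_z$ is finite,
$u_z:=\sum_{i\ge0}(K_z^ih-\pi_z(h))$ solves $u_z-K_zu_z=h-\pi_z(h)$, and both
$|u_z|$ and $|K_zu_z|$ are at most $\Gamma\,\ecc_z$. For $j$ in the $k$-th epoch
and $z=Z_k$,
\[
h(X_j)-\pi_z(h)=\big[u_z(X_j)-K_zu_z(X_{j-1})\big]
+\big[K_zu_z(X_{j-1})-K_zu_z(X_j)\big].
\]
The first brackets are martingale differences with second moments at most
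$\Gamma^2\kappa$. The second brackets telescope in each epoch. Hence the sum
over $j\le n$ has $L^2$-norm at most $\Gamma\sqrt\kappa\,(\sqrt n+2m)$.
\end{proof}

\subsection{Assumptions on the model}

\begin{ass}\label{ass:env}
There are functions $\underline f,\overline f\colon\cX\to(0,\infty)$ with
$\underline f\le f_y\le\overline f$ for all $y\in\cD$, such that
$\omega:=\overline f/\underline f$ satisfies
\[
A:=\pi(\omega)<\infty,\qquad B:=\pi(\omega\,\ecc_{z^*})<\infty .
\]
\end{ass}

This is implied by \cite[Assumption~4.1]{HR26}, which is the corresponding
second moment condition. For $z\in\cZ$ and an integrand $h$ we write
\[
\Delta_z:=z/z^*-1,\qquad R_z:=z^*/z,\qquad \bar h:=h-\pi(h).
\]

\begin{lem}\label{lem:expansion}
Under Assumption~\ref{ass:env}, for $z\in\cZ$ and $\norm h_\rho<\infty$,
\begin{align}
|\pi_z(\bar h)|&\le A\,\pi(|\bar h\Delta_z|R_z),\label{eq:first}\\
\pi_z(\bar h)&=-\pi(\bar h\Delta_z)+\pi(\bar h\Delta_z^2R_z)
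+\pi_z(\bar h)\,\pi(\Delta_zR_z).\label{eq:second}
\end{align}
In particular, if $1/b\le f_y\le b$ for all $y$, then
\begin{equation}\label{eq:taylor}
|\pi_z(\bar h)+\pi(\bar h\Delta_z)|\le2b^6\norm{\bar h}_\infty\pi(\Delta_z^2).
\end{equation}
\end{lem}
\begin{proof}
We have $R_z=1-\Delta_zR_z$, $1/\omega\le R_z\le\omega$, $|\Delta_z|\le\omega$
and $|\bar h|\le\norm h_\rho\ecc_{z^*}$. Hence all integrals exist. Since
$\pi_z$ has $\pi$-density $R_z/\pi(R_z)$,
\[
\pi_z(\bar h)\,\pi(R_z)=\pi(\bar hR_z)=-\pi(\bar h\Delta_zR_z).
\]
Now \eqref{eq:first} follows from $\pi(R_z)\ge\pi(1/\omega)\ge1/A$, and
\eqref{eq:second} follows by inserting $R_z=1-\Delta_zR_z$ on both sides. For
\eqref{eq:taylor} take $\omega=b^2$ and use \eqref{eq:first} in
\eqref{eq:second}.
\end{proof}

For the sharp results we use the following classes. If $s>0$, write $s=l+\alpha$
with $l\in\N_0$ and $\alpha\in(0,1]$. Let $\norm f_{C^s}$ be the maximum of the
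supremum norms of the partial derivatives of order at most $l$ and of the
$\alpha$-H\"older constants of those of order $l$. The space $C^0$ consists of
the continuous functions with the supremum norm.

\begin{defi}
Let $\cX=[0,1]^d$, let $\nu$ be the Lebesgue measure and fix $b\ge2$. For
$s\ge0$ the class $\cM_s$ consists of all models with $f_y\ge1/b$ and
$\norm{f_y}_{C^s}\le b$ for every $y\in\cD$. We put $r:=s/d$.
\end{defi}

No structure is imposed on $\cD$ or on the dependence of $f_y$ on $y$.

\section{Error and cost bounds}\label{sec:main}

\subsection{Fresh samples}

The first result holds in the general setting of Section~\ref{sec:prelim}.

\begin{thm}\label{thm:fresh}
Let Assumption~\ref{ass:env} hold. Run Algorithm~\ref{alg:generic} with
$t_k=k(k+1)/2$, and let $\gamma_k$ be the empirical measure of $k$ new iid
samples from $\mu$. Then, after any number $n$ of transitions,
\[
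\mse\le\frac{25\,(\Gamma\sqrt\kappa+A^2B)^2}{n}
\qquad\text{and}\qquad\cost\le4n^{3/2}.
\]
Hence $\mse\le\eps$ is reached at a cost of order $\eps^{-3/2}$.
\end{thm}
\begin{proof}
Let $\norm h_\rho\le1$. Pointwise on $\cX$ we have
$\E\Delta_{Z_k}^2\le\overline f/(kz^*)$ and $R_{Z_k}\le z^*/\underline f$, so
\[
\E\Delta_{Z_k}=0,\qquad\E[\Delta_{Z_k}^2R_{Z_k}]\le\omega/k,\qquad
\norm{\Delta_{Z_k}R_{Z_k}}_2\le\omega/\sqrt k .
\]
Minkowski's inequality and \eqref{eq:first} give
$\norm{\pi(\Delta_{Z_k}R_{Z_k})}_2\le A/\sqrt k$ and
$\norm{\pi_{Z_k}(\bar h)}_2\le AB/\sqrt k$. Then \eqref{eq:second} and $A\ge1$
yield $|\E\,\pi_{Z_k}(\bar h)|\le2A^2B/k$. The $Z_k$ are independent and
$L_k\le k$. Therefore
\[
n\norm{\bar\pi_n(\bar h)}_2
\le AB\Big(\sum_{k=1}^m\frac{L_k^2}k\Big)^{1/2}+2A^2B\sum_{k=1}^m\frac{L_k}k
\le AB\sqrt n+2A^2Bm\le5A^2B\sqrt n .
\]
Lemma~\ref{lem:poisson} completes the error bound. The cost is
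$\sum_{k\le m}(L_k+1)k\le2nm$.
\end{proof}

\subsection{Main results}\label{sec:sharp}

We turn to the classes $\cM_s$. From now on, unless stated otherwise, $\rho$ is
the trivial metric. Then $\norm h_\rho=\sup h-\inf h$, so that
$\norm{\bar h}_\infty\le\norm h_\rho$, and $\kappa\le1$. We fix $\Gamma_0$ and
allow any kernels with $\Gamma\le\Gamma_0$. An example is the independent
Metropolis kernel with proposal $\nu$, which satisfies
$K_z(x,\cdot)\ge b^{-4}\pi_z$ and thus $\Gamma\le b^4$. In this subsection and
in Appendices~\ref{app:upper} and~\ref{app:lower}, all constants depend only on
$s,d,b$ and $\Gamma_0$.

By \eqref{eq:taylor} it suffices to meet two requirements. Each proxy should
have a pointwise error of order $\eps^{1/4}$. The \emph{average} of the proxies
should have an error of order $\eps^{1/2}$ when integrated against a bounded
function. The next lemma, proved in Appendix~\ref{app:upper}, controls both
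errors.

\begin{lem}[Halving]\label{lem:halving}
Consider a model in $\cM_s$. Let $k\in\N$ and let $\gamma$ be a probability
measure with $|\gamma|=S$ and all weights at most $1/p$. With at most $CkS$
evaluations of $E$ one can generate random probability measures
$\gamma^+,\gamma^-$ such that
\begin{enumerate}[(a)]
\item $(\gamma^++\gamma^-)/2=\gamma$ and $\E\gamma^\pm=\gamma$, all weights of
$\gamma^\pm$ are at most $2/p$, and $|\gamma^\pm|\le S/2+Ck$;
\item $\norm{z_{\gamma^\pm}(x)-z_\gamma(x)}_4\preceq\sqrt S\,p^{-1}k^{-r}$ for
every $x\in\cX$;
\item $\norm{\nu(\lambda\,(z_{\gamma^\pm}-z_\gamma))}_4
\preceq\norm\lambda_\infty\sqrt S\,p^{-1}k^{-r-1/2}$ for every bounded function
$\lambda$.
\end{enumerate}
\end{lem}

We call this operation \emph{halving with parameter $k$}. The empirical measure
of $M$ samples, with $M$ a power of two, is said to have \emph{level} $M$.
Halving a measure of level $p$ gives two measures of level $p/2$. We write
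$\lceil a\rceil_2$ for the least power of two that is at least $a\ge1$.

The first algorithm uses the adaptation times of \cite{HR26} and can be stopped
at any time.

\begin{alg}\label{alg:anytime}
Run Algorithm~\ref{alg:generic} with $t_k=k(k+1)/2$ and choose $\gamma_k$ as
follows.
\begin{enumerate}
\item Form the empirical measure of $M_k:=\lceil k\rceil_2$ new iid samples from
$\mu$.
\item Put $N_k:=\lceil M_k^{1/(1+2r)}\rceil_2$. Halve with parameter $N_k$,
always keeping $\gamma^+$, until level $N_k$ is reached.
\end{enumerate}
\end{alg}

The second algorithm respects a prescribed bound $m$ on the number of epochs.

\begin{alg}\label{alg:tree}
Let $n$ be a power of four and $m\in\N\cup\{\infty\}$. Put
\[
P:=\lceil n^{1/(2+2r)}\rceil_2,\qquad
N:=\big\lceil\max\{n^{1/(2+4r)},P/m\}\big\rceil_2,
\]
so that $N\le P\le\sqrt n$.
\begin{enumerate}
\item Form the empirical measure of $n$ iid samples from $\mu$.
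\item Always keeping $\gamma^+$, halve with parameter $N$ down to level
$\sqrt n$, and then with parameter $P$ down to level $P$. Call the result
$\bar\gamma$.
\item Now keeping \emph{both} halves, halve $\bar\gamma$ recursively with
parameter $N$ down to level $N$. This gives $\gamma_1,\dots,\gamma_{P/N}$.
\item Run Algorithm~\ref{alg:generic} with these measures and $P/N$ epochs of
equal length.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:upper}
For every model in $\cM_s$, Algorithms~\ref{alg:anytime} and~\ref{alg:tree} are
AIR schemes with $\mse\preceq1/n$. Algorithm~\ref{alg:anytime} has
$\cost\preceq n^{1+1/(2+4r)}$. Algorithm~\ref{alg:tree} has at most $m$ epochs
and
\[
\cost\preceq n^{1+1/(2+4r)}+m^{-1}n^{1+1/(2+2r)} .
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. The matching lower bound is proved in
Appendix~\ref{app:lower}. It counts only the cost of the transitions, and the
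scheme may be designed with full knowledge of the model.

\begin{thm}\label{thm:lower}
For every $\eps\in(0,1)$ and $m\in\N\cup\{\infty\}$ there is a model in $\cM_s$,
with finite $\cD$, that has the following property. For any kernels with
$\Gamma\le\Gamma_0$, every AIR scheme with at most $m$ epochs and $\mse\le\eps$
satisfies
\[
\E\sum_kL_k|\gamma_k|\;\succeq\;\eps^{-1-1/(2+4r)}+m^{-1}\eps^{-1-1/(2+2r)} .
\]
\end{thm}

Fix for each model in $\cM_s$ any family of kernels with $\Gamma\le\Gamma_0$.
Let $\cost_\eps(m)$ be the infimum of $\sup_{\cM_s}\cost$ over all AIR schemes
with at most $m$ epochs and $\sup_{\cM_s}\mse\le\eps$.

\begin{cor}\label{cor:main}
Relation \eqref{eq:main} holds uniformly in $\eps\in(0,1)$ and
$m\in\N\cup\{\infty\}$. In particular,
\[
\cost_\eps(1)\asymp\eps^{-\frac{3d+2s}{2d+2s}},\qquad
\cost_\eps(\infty)\asymp\eps^{-\frac{3d+4s}{2d+4s}},
\]
and a bound $m=m(\eps)$ permits the order $\cost_\eps(\infty)$ if and only if
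\[
m\succeq\eps^{-\frac{sd}{2(d+s)(d+2s)}} .
\]
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for a suitable
$n\asymp1/\eps$, and insert $r=s/d$.
\end{proof}

The last exponent is positive for every $s>0$, so logarithmically many
adaptations are then not enough. On the other hand it is at most
$1/(6+4\sqrt2)<0.086$ for all $s$ and $d$.

\begin{rem}\label{rem:euclid}
The order $\cost_\eps(\infty)$ is caused neither by rough integrands nor by the
condition $m\le2\sqrt n$. Let $\rho$ be the Euclidean metric.
Theorem~\ref{thm:upper} remains true, since its proof uses only that $\rho$ is
bounded. Moreover, for the ideal kernels $K_z(x,\cdot)=\pi_z$, the lower bound
$\eps^{-1-1/(2+4r)}$ holds for every instance of Algorithm~\ref{alg:generic},
even with an adaptation before each transition. This is shown at the end of
Appendix~\ref{app:lower}. For $s=0$ it follows that the exponent $3/2$ in
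Theorem~\ref{thm:fresh} is optimal in the worst case under the assumptions of
\cite[Section~4]{HR26}.
\end{rem}

\section{Exponential families}\label{sec:exp}

Let $\cX$ be the closed unit ball of $\R^d$ with any prior $\nu$, and let
\[
f_y(x)=\exp\langle x,T(y)\rangle,\qquad T\colon\cD\to\R^d,\quad|T|\le\log b .
\]
We keep the trivial metric and the condition $\Gamma\le\Gamma_0$. Constants may
depend on $d,b$ and $\Gamma_0$. For $\eps<e^{-e}$ put
$\Lambda_\eps:=\log(1/\eps)/\log\log(1/\eps)$. Here a single proxy, obtained by
classical moment matching, is enough.

\begin{prop}\label{prop:exp}
There is an AIR scheme with one epoch, $\mse\le\eps$ and
$\cost\preceq\eps^{-1}\Lambda_\eps^d$. If $|T|$ is constant, then
$\Lambda_\eps^d$ can be replaced by $\Lambda_\eps^{d-1}$.
\end{prop}
\begin{proof}
Let $\mu_n$ be the empirical measure of $n$ iid samples $Y_i$ from $\mu$.
Evaluating $E(Y_i,\cdot)$ at the $d$ unit vectors reveals $T(Y_i)$. Choose
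$k\preceq\log n/\log\log n$ with $2b(\log b)^k/k!\le n^{-1/2}$. By
Carath\'eodory's theorem there is a probability measure $\gamma$ on the sample
that agrees with $\mu_n$ on all polynomials in $T$ of degree less than $k$, with
$|\gamma|$ at most the dimension of this space of functions. The dimension is
$\preceq k^d$, and it is $\preceq k^{d-1}$ if $|T|$ is constant. Taylor's formula
gives $\norm{z_\gamma-z_{\mu_n}}_\infty\le n^{-1/2}$, so
$\norm{\Delta_{z_\gamma}(x)}_2\preceq n^{-1/2}$ for all $x$. By \eqref{eq:first}
and Lemma~\ref{lem:poisson}, $n$ transitions with the proxy $z_\gamma$ give
$\mse\preceq1/n$. It remains to take a suitable $n\asymp1/\eps$.
\end{proof}

The models in Theorem~\ref{thm:lower} depend on $\eps$. The next result, proved
in Appendix~\ref{app:vm}, shows that the same obstruction occurs in one fixed
classical model. In contrast to Example~\ref{ex:logmean}, proxies of bounded
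size cannot average out here.

\begin{prop}\label{prop:vm}
Consider the von Mises model: $d=2$, $\cD$ is the unit circle, $T(y)=y$, and
$\mu$ and $\nu$ are uniform. For any $\bar y$ and any kernels with
$\Gamma\le\Gamma_0$, the least cost of an AIR scheme with $\mse\le\eps$ is of
exact order $\eps^{-1}\Lambda_\eps$.
\end{prop}

\begin{appendix}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We begin with a rounding lemma of the type studied in \cite{LM15,Ban19}. Only
fourth moments are needed, which allows a short proof. We write $|\cdot|$ for
the Euclidean norm of a vector.

\begin{lem}\label{lem:round}
Let $V\subseteq\R^S$ be a subspace of codimension at most $k\in\N$. There is a
random vector $\chi\in V\cap[-1,1]^S$ with $\E\chi=0$ and at most $2k$
coordinates in $(-1,1)$, such that for an absolute constant $C$
\[
\E\langle\chi,g\rangle^4\le C\,S\sum_{i=1}^Sg_i^4\qquad\text{for all }g\in\R^S.
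\]
\end{lem}
\begin{proof}
We construct a martingale $(\chi_t)$ with $\chi_0=0$ and natural filtration
$(\mathcal F_t)$. Let $J_t$ be the set of indices at which $\chi_t$ lies in
$(-1,1)$, and stop if $\#J_t\le2k$. Otherwise let $V_t$ be the space of vectors
in $V$ that are supported in $J_t$. Then $\dim V_t\ge\#J_t/2$. Choose an
orthonormal basis $(v_i)$ of $V_t$. Let $\alpha_i^\pm$ be the largest number in
$(0,1]$ with $\chi_t\pm\alpha_i^\pm v_i\in[-1,1]^S$, and put
$\sigma_t:=(\sum_i1/(\alpha_i^+\alpha_i^-))^{-1}$. Select $i$ with probability
$\sigma_t/(\alpha_i^+\alpha_i^-)$. Then let $\eta_t:=\chi_{t+1}-\chi_t$ be equal
to $\pm\alpha_i^\pm v_i$ with probability
$\alpha_i^\mp/(\alpha_i^++\alpha_i^-)$.

Given $\mathcal F_t$, the increment $\eta_t$ has mean zero, and its covariance
is $\sigma_t$ times the orthogonal projection onto $V_t$. Also $|\eta_t|\le1$,
and $J_t$ shrinks whenever $|\eta_t|<1$. Since $\sum_t\E|\eta_t|^2\le S$, the
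walk stops after at most $2S$ steps in expectation. Let $\chi$ be its final
value. Only the moment bound remains to be shown.

For $j\in\N_0$ let $\Phi_j$ be the set of times $t$ before stopping with
$2^{-j-1}S<\#J_t\le2^{-j}S$. On the event $\{t\in\Phi_j\}\in\mathcal F_t$,
\[
2^{-j-2}S\;\E\Big[\sum_{t'\in\Phi_j,\,t'\ge t}\sigma_{t'}\,\Big|\,
\mathcal F_t\Big]
\le\E\big[|\chi|^2-|\chi_t|^2\,\big|\,\mathcal F_t\big]\le\#J_t\le2^{-j}S .
\]
Hence $\Sigma_j:=\sum_{t\in\Phi_j}\sigma_t$ satisfies $\E\Sigma_j\le4$ and
\[
\E\Sigma_j^2\le2\,\E\sum_{t\in\Phi_j}\sigma_t
\sum_{t'\in\Phi_j,\,t'\ge t}\sigma_{t'}\le32 .
\]
Put $G_j:=(2^{-j}S\sum_ig_i^4)^{1/2}$. For $t\in\Phi_j$ the Cauchy--Schwarz
inequality gives $\sum_{i\in J_t}g_i^2\le G_j$. So the martingale sum
$U_j:=\sum_{t\in\Phi_j}\langle\eta_t,g\rangle$ has squared increments at most
$G_j$ and predictable quadratic variation at most $\Sigma_jG_j$. By Burkholder's
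inequality \cite[Theorem~2.11]{HH80}, the fourth moment of a martingale is
bounded, up to an absolute constant, by the second moment of its predictable
quadratic variation plus the fourth moment of its largest increment. Thus
$\norm{U_j}_4\le CG_j^{1/2}$. Summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
Piecewise polynomial interpolation on a regular grid gives a linear operator
$\mathcal I_k$ that uses at most $Ck$ function values and satisfies
$\norm{f-\mathcal I_kf}_\infty\preceq k^{-r}\norm f_{C^s}$, see
e.g.~\cite{Nov88}. For $s=0$ take $\mathcal I_k=0$. Draw $\xi_1,\dots,\xi_k$ iid
from $\nu$. We call these points and the grid points the \emph{nodes}.

Write $\gamma=\sum_{i=1}^Sw_i\delta_{y_i}$ and evaluate every $f_{y_i}$ at every
node. Let $V$ consist of all $v\in\R^S$ with
\[
\sum_iv_i=0,\qquad\sum_iw_iv_i=0,\qquad
\sum_iw_iv_if_{y_i}(x)=0\quad\text{for all nodes }x .
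\]
Its codimension is at most $k'$ for a deterministic $k'\preceq k$. Given the
nodes, take $\chi$ from Lemma~\ref{lem:round} and set
\[
\gamma^\pm:=\sum_iw_i(1\pm\chi_i)\,\delta_{y_i},
\]
omitting terms of weight zero. These are probability measures by the second
constraint.

Let $S_+,S_-,S_0$ be the numbers of coordinates of $\chi$ equal to $1$, equal to
$-1$, and in $(-1,1)$. The first constraint gives $|S_+-S_-|\le S_0$, so
$S_\pm\le S/2$ and $|\gamma^\pm|=S_\pm+S_0\le S/2+2k'$. The other claims in (a)
are immediate.

Put $e_i:=f_{y_i}-\mathcal I_kf_{y_i}$, so that
$\norm{e_i}_\infty\preceq k^{-r}$. The function $z_{\gamma^\pm}-z_\gamma$
vanishes at all nodes. In particular $\mathcal I_k$ maps it to zero, and
therefore
\[
z_{\gamma^\pm}-z_\gamma=\pm\sum_i\chi_iw_ie_i .
\]
Lemma~\ref{lem:round} with $g_i=w_ie_i(x)$ gives (b). Since the function also
vanishes at $\xi_1,\dots,\xi_k$,
\[
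\nu(\lambda\,(z_{\gamma^\pm}-z_\gamma))=\pm\sum_i\chi_iw_i\zeta_i,\qquad
\zeta_i:=\nu(\lambda e_i)-\frac1k\sum_{l=1}^k\lambda(\xi_l)e_i(\xi_l).
\]
Each $\zeta_i$ is a mean of $k$ bounded centred iid variables, so
$\E\zeta_i^4\preceq\norm\lambda_\infty^4k^{-4r-2}$. We obtain (c) by applying
Lemma~\ref{lem:round} conditionally on the nodes, with $g_i=w_i\zeta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k(p)$ be the parameter used to halve a measure of level $p$. In both
algorithms $\sum_pk(p)/p\le2$, where the sum runs over the levels that are
halved. By Lemma~\ref{lem:halving}(a), a measure of level $p$ has weights at
most $1/p$, and halving it increases the ratio of its size to its level by at
most $2Ck(p)/p$. So every measure of level $p$ has size $\preceq p$.
Consequently, halving at level $p$ needs $\preceq p\,k(p)$ evaluations, and the
bounds in (b) and (c) become
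\begin{equation}\label{eq:level}
p^{-1/2}k(p)^{-r}\qquad\text{and}\qquad
\norm\lambda_\infty\,p^{-1/2}k(p)^{-r-1/2}.
\end{equation}
All sums over $p$ below run over powers of two. Let $\norm h_\rho\le1$. By
\eqref{eq:taylor} and Minkowski's inequality,
\begin{equation}\label{eq:two}
\norm{\bar\pi_n(\bar h)}_2\preceq
\Big\Vert\sum_kp_k\,\pi(\bar h\Delta_{Z_k})\Big\Vert_2
+\sum_kp_k\sup_{x\in\cX}\norm{Z_k(x)-z^*(x)}_4^2 .
\end{equation}
In view of Lemma~\ref{lem:poisson}, the error bound follows once both terms are
shown to be $\preceq n^{-1/2}$.

\textbf{Algorithm~\ref{alg:anytime}.} The $Z_k$ are independent with
$\E Z_k=z^*$. Adding the error of the initial empirical measure and the errors
\eqref{eq:level} gives, for every $x$,
\[
\norm{Z_k(x)-z^*(x)}_4\preceq M_k^{-1/2}+\sum_{p>N_k}p^{-1/2}N_k^{-r}
\preceq M_k^{-1/2}+N_k^{-r-1/2}\preceq k^{-1/2}.
\]
Since $p_k\le k/n$, the first term in \eqref{eq:two} is
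$\preceq(\sum_kp_k^2/k)^{1/2}\le n^{-1/2}$, and the second is
$\preceq\sum_kp_k/k\le2n^{-1/2}$. The $k$-th epoch costs
$\preceq kN_k\preceq k^{1+1/(1+2r)}$. Summing over $k\le2\sqrt n$ gives the cost
bound.

\textbf{Algorithm~\ref{alg:tree}.} There are $P/N\le\min\{m,\sqrt n\}$ epochs.
Note that $N^{r+1/2}\ge n^{1/4}$ and $P^{r+1}\ge n^{1/2}$. All parameters are at
least $N$, so
\[
\norm{Z_k(x)-z^*(x)}_4\preceq n^{-1/2}+\sum_{p>N}p^{-1/2}N^{-r}
\preceq n^{-1/4}.
\]
This bounds the second term in \eqref{eq:two}. By Lemma~\ref{lem:halving}(a) we
have $\sum_kp_k\gamma_k=\bar\gamma$. Hence Step~3 does not contribute to the
first term, which equals $\norm{\nu(\lambda\,(z_{\bar\gamma}-z^*))}_2$ for the
function $\lambda:=(\bar h/z^*)\,\d\pi/\d\nu$. As $\norm\lambda_\infty\preceq1$,
\eqref{eq:level} bounds this term by a constant times
\[
n^{-1/2}+\sum_{p>\sqrt n}p^{-1/2}N^{-r-1/2}+\sum_{p>P}p^{-1/2}P^{-r-1/2}
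\preceq n^{-1/2}.
\]
The costs of Steps 1 to 4 are at most of order $n$, $nN+\sqrt n\,P$,
$PN\log_2P$ and $nN$, respectively. Since $P\le\sqrt n$, the total is
$\preceq nN$, which is the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The first lemma removes the kernels from the problem. Its first part is the
classical random sign argument, cf.~\cite{Nov88}.

\begin{lem}\label{lem:reduce}
Let $\rho$ be the trivial metric and let $\nu$ have no atoms. Every AIR scheme
with $\mse\le\eps$ satisfies $n\ge1/(4\eps)$ and
\[
\norm{\bar\pi_n(h)-\pi(h)}_2\le(1+10\Gamma)\sqrt\eps\,\norm h_\rho .
\]
\end{lem}
\begin{proof}
Let $\eta>0$ and partition $\cX$ into finitely many sets $A_i$ with
$\pi(A_i)\le\eta$. Averaging over all signs in
$h=\frac12\sum_i\pm\mathbf 1_{A_i}$ gives
\[
\mse\ge\frac14\,\E\sum_i(\widehat\pi_n(A_i)-\pi(A_i))^2
\ge\frac14\Big(\frac1n-2\eta\Big),
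\]
because $\widehat\pi_n(A_i)^2\ge\widehat\pi_n(A_i)/n$. Let $\eta\to0$. The
second claim now follows from Lemma~\ref{lem:poisson}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\bar N:=\sum_kp_k|\gamma_k|$. By Lemma~\ref{lem:reduce} it suffices to find
one model that forces $\E\bar N\succeq\eps^{-1/(2+4r)}$ and one that forces
$\E\bar N\succeq m^{-1}\eps^{-1/(2+2r)}$, and then to select the model with the
larger bound. Since $\bar N\ge1$, we may assume that $\eps$ is smaller than a
suitable constant.

\textbf{The models.} Let $l$ be a power of two, $q:=l^d$ and
$G:=\{1,\dots,q\}$. Let $(H_{iy})_{i,y\in G}$ be a Hadamard matrix whose first
row consists of ones. That is, its entries are $\pm1$, and its rows as well as
its columns are orthogonal. Fix a smooth function $\psi\neq0$ with compact
support in $(0,1)^d$, $|\psi|\le1$ and $\nu(\psi)=0$. Divide $[0,1/3]^d$ into
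$q$ congruent cubes, let $\psi_i$ be the copy of $\psi$ rescaled to the $i$-th
cube, and put
\[
g_y:=\sum_{i=2}^qH_{iy}\psi_i,\qquad y\in G .
\]
Then $|g_y|\le1$, $\norm{g_y}_{C^s}\preceq q^r$, $\nu(g_y)=0$ and
$\sum_yg_y=0$. With $c_1:=3^{-d}\nu(\psi^2)$ we also have
\begin{equation}\label{eq:gram}
\nu(g_yg_{y'})=c_1\big(\mathbf 1_{\{y=y'\}}-1/q\big).
\end{equation}
Fix a smooth function $\phi\ne0$ supported in $\{1/3<x_1<2/3\}$ with
$\nu(\phi)=0$ and $\norm\phi_{C^s}\le1/4$. Let $a:=c_0q^{-r}$, where the
constant $c_0>0$ is so small that $\norm{ag_y}_{C^s}\le1/4$. Define
$\cD:=\{0\}\cup G$, $\bar y:=0$ and
\[
\mu(0):=\tfrac12,\quad f_0:=1+\phi,\qquad
\mu(y):=\tfrac1{2q},\quad f_y:=1-\phi+ag_y\quad(y\in G).
\]
This model belongs to $\cM_s$. It has $1/2\le f_y\le3/2$, $z^*=1$ and
$\d\pi/\d\nu=1+\phi$.

For a probability measure $\gamma$ on $\cD$ put
$Q(\gamma):=\sum_{y\in G}\gamma(y)^2$. The proxy $z=z_\gamma$ satisfies
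$\Delta_z=(1-2\gamma(G))\phi+a\sum_{y\in G}\gamma(y)g_y$. Since $\phi$ and $g_y$
have disjoint supports, \eqref{eq:gram} gives
\begin{align}
\nu(\Delta_z^2)&=\nu(\phi^2)\,(1-2\gamma(G))^2
+c_1a^2\big(Q(\gamma)-\gamma(G)^2/q\big),\label{eq:L2}\\
\pi(g_y\Delta_z)&=c_1a\,\big(\gamma(y)-\gamma(G)/q\big).\label{eq:lin}
\end{align}
Both summands in \eqref{eq:L2} are non-negative.

\textbf{An integrand whose bias cannot cancel.} Fix a Lipschitz function $h_0$
with $h_0=1$ on $\{x_1\le2/3\}$ and $\nu(h_0)=0$. Let $h^\circ:=h_0/f_0$, so
that $\pi(h^\circ)=0$. Every $z\in\cZ$ equals one on $\{x_1>2/3\}$ and has
$\nu(z)=1$. Therefore
\[
C_z\,\pi_z(h^\circ)=\nu(h_0/z)=\nu(1/z-1)=\nu\big((z-1)^2/z\big).
\]
As $z\le3/2$ and $C_z\le2$, we obtain $\pi_z(h^\circ)\ge\nu(\Delta_z^2)/3$ for
\emph{all} $z\in\cZ$. Hence $D:=\sum_kp_k\,\nu(\Delta_{Z_k}^2)$ satisfies
$0\le D\le3\bar\pi_n(h^\circ)$, and Lemma~\ref{lem:reduce} yields
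\begin{equation}\label{eq:D}
\norm D_2\preceq\sqrt\eps .
\end{equation}
Let $\bar\gamma:=\sum_kp_k\gamma_k$. By \eqref{eq:L2}, \eqref{eq:D} and Jensen's
inequality, $(1-2\E\bar\gamma(G))^2\preceq\sqrt\eps$. For small $\eps$ this
gives
\begin{equation}\label{eq:mass}
\E\bar\gamma(G)\ge1/4 .
\end{equation}
We also use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:sparse}
\gamma_k(G)^2\le|\gamma_k|\,Q(\gamma_k).
\end{equation}

\textbf{The first bound.} Choose $q\asymp\eps^{-1/(2+4r)}$. By \eqref{eq:L2} and
\eqref{eq:D},
\[
\E\sum_kp_kQ(\gamma_k)\preceq q^{-1}+q^{2r}\sqrt\eps\preceq q^{-1}.
\]
Now \eqref{eq:mass}, \eqref{eq:sparse} and the Cauchy--Schwarz inequality give
\[
\frac1{16}\le\Big(\E\sum_kp_k\gamma_k(G)\Big)^2
\le\E\bar N\cdot\E\sum_kp_kQ(\gamma_k)\preceq\frac{\E\bar N}q .
\]
Thus $\E\bar N\succeq\eps^{-1/(2+4r)}$.

\textbf{The second bound.} Let $m<\infty$ and choose
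$q\asymp\eps^{-1/(2+2r)}$. We have $\pi(g_y)=0$, so \eqref{eq:taylor} and
\eqref{eq:lin} imply
\[
\big|\bar\pi_n(g_y)+c_1a\,(\bar\gamma(y)-\bar\gamma(G)/q)\big|\preceq D .
\]
By Lemma~\ref{lem:reduce} and \eqref{eq:D} it follows that
$\E(\bar\gamma(y)-\bar\gamma(G)/q)^2\preceq q^{2r}\eps$. Summing over $y\in G$
gives
\[
\E\,Q(\bar\gamma)\preceq q^{-1}+q^{1+2r}\eps\preceq q^{-1}.
\]
The weights are non-negative, so $Q(\bar\gamma)\ge\sum_kp_k^2Q(\gamma_k)$. There
are at most $m$ epochs. Using H\"older's inequality, then $\gamma_k(G)\le1$ with
\eqref{eq:sparse}, and then the Cauchy--Schwarz inequality, we get
\begin{align*}
\bar\gamma(G)^{3/2}&\le\sqrt m\sum_k\big(p_k\gamma_k(G)\big)^{3/2}\\
&\le\sqrt m\sum_k\big(p_k|\gamma_k|\big)^{1/2}\big(p_k^2Q(\gamma_k)\big)^{1/2}
\le\big(m\bar NQ(\bar\gamma)\big)^{1/2}.
\end{align*}
Taking expectations and using \eqref{eq:mass} yields
$1/64\le m\,\E\bar N\cdot\E\,Q(\bar\gamma)$. Thus
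$\E\bar N\succeq q/m\asymp m^{-1}\eps^{-1/(2+2r)}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Remark~\ref{rem:euclid}]
Use the model of the first bound. For the ideal kernels the variables
$h(X_j)-\pi_{Z_k}(h)$, with $j$ in the $k$-th epoch, are martingale differences.
Fix a Lipschitz function $h_1\ne0$ supported in $\{x_1>2/3\}$ with
$\nu(h_1)=0$. Then $\pi_z(h_1)=\pi(h_1)=0$ and $\pi_z(h_1^2)\ge\nu(h_1^2)/2$ for
all $z\in\cZ$. Hence $\mse\le\eps$ forces $n\succeq1/\eps$. Moreover
$\norm{\widehat\pi_n(h^\circ)-\bar\pi_n(h^\circ)}_2\preceq n^{-1/2}$ for any
number of epochs, and $h^\circ$ is a Lipschitz function that does not depend on
$q$. So \eqref{eq:D} holds, and the proof of the first bound applies unchanged.
\end{proof}

\section{Proof of Proposition~\ref{prop:vm}}\label{app:vm}

The upper bound is contained in Proposition~\ref{prop:exp}. For the lower bound
write $x=t(\cos\theta,\sin\theta)$, let $z=z_\gamma$ with $|\gamma|=N$, and let
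$\widehat\gamma_j$ be the Fourier coefficients of $\gamma$. With the modified
Bessel functions $I_j(t)=\sum_{l\ge0}(t/2)^{2l+j}/(l!\,(l+j)!)$ we have
\[
z(x)=\sum_{j\in\mathbb Z}I_{|j|}(t)\,\widehat\gamma_j\,e^{\mathrm ij\theta},
\qquad z^*(x)=I_0(t).
\]
Let $F(t)$ be the average of $z^*/z-1$ over $\theta$. Since the average of $z$
is $z^*$, $F(t)$ is also the average of $(z-z^*)^2/(zz^*)$. Both $z$ and $z^*$
lie in $[e^{-1},e]$, so Parseval's identity gives
\[
e^{-2}S(t)\le F(t)\le e^2S(t),\qquad
S(t):=\sum_{j\ne0}I_{|j|}(t)^2\,|\widehat\gamma_j|^2 .
\]
The power series shows that $S(t)/t^2$ is non-decreasing. Hence
$F(|x|)\ge e^{-2}S(1/2)$ on $U_+:=\{|x|\ge1/2\}$, and
$F(|x|)\le e^{-2}S(1/2)/4$ on $U_-:=\{|x|\le e^{-2}/4\}$. The bounded function
\[
h^\circ:=\Big(\frac{\mathbf 1_{U_+}}{\nu(U_+)}
-\frac{\mathbf 1_{U_-}}{\nu(U_-)}\Big)\frac{z^*}{f_{\bar y}}
\]
therefore satisfies $\pi(h^\circ)=0$ and
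$C_z\,\pi_z(h^\circ)\ge\frac34e^{-2}S(1/2)$, where $C_z\le e^2$.

The Fej\'er kernel $\sum_{|j|<2N}(1-\frac{|j|}{2N})e^{\mathrm ij\theta}$ is
non-negative and equals $2N$ at zero. Evaluate it at the difference of two
angles and integrate with respect to $\gamma\otimes\gamma$. If $w_1,\dots,w_N$
are the weights of $\gamma$, this gives
\[
\sum_{|j|<2N}|\widehat\gamma_j|^2\ge2N\sum_{i=1}^Nw_i^2\ge2 .
\]
Since $\widehat\gamma_0=1$ and $I_j(1/2)\ge4^{-j}/j!\ge(8N)^{-2N}$ for
$j\le2N$, we obtain $S(1/2)\ge(8N)^{-4N}$. Consequently
$\pi_z(h^\circ)\succeq(8N)^{-4N}$ for every proxy with $N$ terms.

The function $N\mapsto(8N)^{-4N}$ is convex on $[1,\infty)$. For an AIR scheme
with $\mse\le\eps$ and $N_*:=\E\sum_kp_k|\gamma_k|$, Jensen's inequality and
Lemma~\ref{lem:reduce} thus give
\[
(8N_*)^{-4N_*}\preceq\E\,\bar\pi_n(h^\circ)\preceq\sqrt\eps .
\]
It follows that $N_*\succeq\Lambda_\eps$, and so
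$\cost\ge nN_*\succeq\eps^{-1}\Lambda_\eps$. \qed

\end{appendix}

\begin{thebibliography}{MPRB06}

\bibitem[AFEB16]{AFEB16} P.~Alquier, N.~Friel, R.~Everitt, and A.~Boland,
\emph{Noisy Monte Carlo: convergence of Markov chains with approximate
transition kernels}, Stat. Comput. \textbf{26} (2016).

\bibitem[AM06]{AM06} C.~Andrieu and \'E.~Moulines, \emph{On the ergodicity
properties of some adaptive MCMC algorithms}, Ann. Appl. Probab. \textbf{16}
(2006).

\bibitem[Ban19]{Ban19} N.~Bansal, \emph{On a generalization of iterated and
randomized rounding}, Proc. STOC 2019, arXiv:1811.01597.

\bibitem[C{\L}R18]{CLR18} C.~Chimisov, K.~{\L}atuszy\'nski, and G.~O. Roberts,
\emph{Air Markov chain Monte Carlo}, arXiv:1801.09309.

\bibitem[DM24]{DM24} R.~Dwivedi and L.~Mackey, \emph{Kernel thinning}, J. Mach.
Learn. Res. \textbf{25} (2024).

\bibitem[DT04]{DT04} J.-C. Deville and Y.~Till\'e, \emph{Efficient balanced
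sampling: the cube method}, Biometrika \textbf{91} (2004).

\bibitem[GJ10]{GJ10} M.~B. Gordy and S.~Juneja, \emph{Nested simulation in
portfolio risk measurement}, Management Sci. \textbf{56} (2010).

\bibitem[HH80]{HH80} P.~Hall and C.~C. Heyde, \emph{Martingale limit theory and
its application}, Academic Press, 1980.

\bibitem[H{\L}RR24]{HLRR24} J.~Hofstadler, K.~{\L}atuszy\'nski, G.~O. Roberts,
and D.~Rudolf, \emph{Almost sure convergence rates of adaptive increasingly rare
Markov chain Monte Carlo}, arXiv:2402.12122.

\bibitem[HOL22]{HOL22} S.~Hayakawa, H.~Oberhauser, and T.~Lyons,
\emph{Positively weighted kernel quadrature via subsampling}, Proc. NeurIPS
2022, arXiv:2107.09597.

\bibitem[HR26]{HR26} J.~Hofstadler and D.~Rudolf, \emph{Error bounds for
simultaneous Wasserstein contractive adaptive increasingly rare MCMC},
arXiv:2606.30018.

\bibitem[HRS20]{HRS20} M.~Habeck, D.~Rudolf, and B.~Sprungk, \emph{Stability of
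doubly-intractable distributions}, Electron. Commun. Probab. \textbf{25} (2020).

\bibitem[HS99]{HS99} S.~Heinrich and E.~Sindambiwe, \emph{Monte Carlo complexity
of parametric integration}, J. Complexity \textbf{15} (1999).

\bibitem[LGA$^+$15]{LGA15} A.-M. Lyne, M.~Girolami, Y.~Atchad\'e, H.~Strathmann,
and D.~Simpson, \emph{On Russian roulette estimates for Bayesian inference with
doubly-intractable likelihoods}, Statist. Sci. \textbf{30} (2015).

\bibitem[LM15]{LM15} S.~Lovett and R.~Meka, \emph{Constructive discrepancy
minimization by walking on the edges}, SIAM J. Comput. \textbf{44} (2015).

\bibitem[MGM06]{MGM06} I.~Murray, Z.~Ghahramani, and D.~J.~C. MacKay, \emph{MCMC
for doubly-intractable distributions}, Proc. UAI 2006.

\bibitem[MPRB06]{MPRB06} J.~M{\o}ller, A.~N. Pettitt, R.~Reeves, and K.~K.
Berthelsen, \emph{An efficient Markov chain Monte Carlo method for distributions
with intractable normalising constants}, Biometrika \textbf{93} (2006).

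\bibitem[NFW12]{NFW12} G.~K. Nicholls, C.~Fox, and A.~M. Watt, \emph{Coupled
MCMC with a randomized acceptance probability}, arXiv:1205.6857.

\bibitem[Nov88]{Nov88} E.~Novak, \emph{Deterministic and stochastic error bounds
in numerical analysis}, Lecture Notes in Math. 1349, Springer, 1988.

\bibitem[PH20]{PH20} J.~Park and M.~Haran, \emph{A function emulation approach
for doubly intractable distributions}, J. Comput. Graph. Statist. \textbf{29}
(2020).

\end{thebibliography}

\end{document}
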